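# THE DIFFUSE FIELD COHERENCE MODEL HOLDS IN EVERY POLYHEDRAL ROOM AT HIGH FREQUENCY, WEAK ABSORPTION AND TYPICAL PLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coherence-based microphone array calibration assumes that reverberant noise is diffuse. We derive this assumption from the wave equation for a single point loudspeaker in an arbitrary Lipschitz polyhedral room. The walls are locally reacting with real admittance, the wall and air losses are scaled by a small parameter $\varepsilon$, and the air loss is nonzero. The array spans a bounded number of wavelengths. For wavenumbers above a fixed power of $1/\varepsilon$ and frames short compared with the reverberation time, the long-recording coherence is close to the sinc function, and the level is close to Sabine's prediction. This holds for all but a vanishing fraction of the loudspeaker and array placements, with a logarithmic error bound. If the wavenumber grows faster than every power of $1/\varepsilon$, the transfer function at a random placement converges to the Gaussian field of statistical room acoustics. No convexity, ergodicity or genericity of the room is assumed. It follows that sinc fitting and multidimensional scaling calibrate the array consistently in this regime.

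**Index Terms** – Ad hoc microphone array calibration, Diffuse field coherence, Statistical room acoustics, Polyhedral billiards

## 1. INTRODUCTION

An ad hoc array needs the relative positions of its microphones before it can localize or separate sources. Reverberant noise is a convenient reference for this task. In a diffuse field, two microphones at distance $d$ have coherence $\operatorname{sinc}(kd)=\sin(kd)/(kd)$ at wavenumber $k$, so fitting this curve yields $d$.

McCowan et al. [2] introduced this approach to calibration. Taghizadeh et al. [1, 3, 4] added outlier rejection and distance matrix completion. In [1], they strengthened the field with two loudspeakers hidden under a table. Their error bounds take the accuracy of the distance estimates as a hypothesis. They leave open why one or two loudspeakers in a flat-walled room should produce a sinc coherence at all.

The sinc law [5] and the Gaussian model of the transfer function [6] are classically obtained by postulating plane waves with uniform directions and random phases. Jacobsen and Roisin [7] studied the role of spectral resolution in measuring the coherence. The dynamical justifications of Joyce [8], Berry [9] and Bardos et al. [10] rely on ergodic ray motion. Badeau's statistical wave field theory [11] treats mixing rooms and special polyhedra, with averages over the source position. A calibration system, however, has one fixed source and one fixed array. Moreover, polyhedral billiards are not hyperbolic, and a rectangular room is not even ergodic.

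For planar billiards, ergodicity is known in almost every direction of a rational polygon [12], and a recent preprint establishes it for irrational triangles [13]. Gutkin and Rams [15] studied orbit counts in general polygons by averaging. To our knowledge, no published result gives the coherence at point microphones due to a point source in a general polyhedron.

In this paper, we prove the diffuse model for every polyhedral room, at high frequency, weak absorption and typical placement. We show that the echoes reaching a typical point are equidistributed, and that locally reacting walls damp most rays at the same rate. We then show that diffraction is negligible and that the echo phases behave independently.

Several tools come from earlier work. Lemma 1 is a three-dimensional relative of the planar identity of Forni and Moll [14] and of the Beurling transform estimates in [16]. Applying such an identity after smoothing and cutting off near the corners is, as we understand it, the idea of [13], and we claim no priority for it. The echo expansion is the image model [19]. Obtaining random phases from a random observation point follows Bourgain [17] and Ingremeau and Rivera [18].

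Section 2 defines the model and Section 3 states the results. Sections 4 and 5 contain the ray and wave parts of the proof, and Section 6 concludes.

## 2. SOUND FIELD MODEL

### 2.1. Room and Source

The room $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz polyhedron of volume $V$. It may be non-convex and may contain polyhedral furniture. A face $F$ has area $S_F$ and specific admittance $\varepsilon\beta_F$, where $\beta_F\ge0$. The air attenuates amplitudes at rate $\varepsilon m$, where $m>0$. The speed of sound is one.

With $\kappa=\omega+i\varepsilon m$, the transfer function from a loudspeaker at $s$ solves

$$(\Delta+\kappa^2)G_\omega(\cdot,s)=-\delta_s\ \text{ in }\Omega,\qquad \partial_nG_\omega=i\kappa\varepsilon\beta_FG_\omega\ \text{ on }F. \tag{1}$$

We extend it by zero outside $\Omega$. Define

$$\sigma_0=\frac2V\sum_F\beta_FS_F,\qquad \sigma=\sigma_0+2m,\qquad A=4V\varepsilon\sigma .$$

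Then $A$ is Sabine's absorption area for the random-incidence coefficients $8\varepsilon\beta_F$, air included, and $\varepsilon\sigma$ is Sabine's energy decay rate.

### 2.2. Coherence and Distance Estimation

Let $w_0$ be a real window of unit energy and bounded variation, supported in $[0,1]$. A frame of length $L$ uses $w(t)=L^{-1/2}w_0(t/L)$. For white noise excitation and an infinitely long recording, the frame-averaged cross-spectrum at wavenumber $k$ is

$$\Phi_k(y,y')=\int G_{k+\omega}(y,s)\overline{G_{k+\omega}(y',s)}\,\nu(d\omega),\qquad \nu(d\omega)=\frac{|\hat w(\omega)|^2}{2\pi}d\omega. \tag{2}$$

The coherence is $\Gamma_k(y,y')=\Phi_k(y,y')/\sqrt{\Phi_k(y,y)\Phi_k(y',y')}$, taken to be zero if the denominator vanishes.

The $N$ microphones are at $x_i=x+h_i/k$, where $|h_i|\le H$ and $H$ is arbitrary but fixed. Their distances are estimated over one octave by

$$\hat d_{ij}\in\arg\min_{0\le d\le 2H/k}\int_1^2\big|\Re\,\Gamma_{\lambda k}(x_i,x_j)-\operatorname{sinc}(\lambda kd)\big|^2d\lambda. \tag{3}$$

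Classical multidimensional scaling (MDS) turns these into an estimate $\hat{\mathbf X}$ of the position matrix $\mathbf X$.

## 3. THEORETICAL GUARANTEES

### 3.1. Evaluation Measure

The loudspeaker position $s$ and the array position $x$ are independent and uniform in $\Omega$. They stay fixed during the recording, and $\mathbb E$ averages over them after the error has been computed. As in [1], the calibration error is

$$\operatorname{dist}(\mathbf X,\hat{\mathbf X})=\frac1N\big\|\mathbf J\mathbf X\mathbf X^T\mathbf J-\mathbf J\hat{\mathbf X}\hat{\mathbf X}^T\mathbf J\big\|_F,$$

where $\mathbf J$ is the centering matrix.

Multiplicative constants may depend on $\Omega,\beta,m,w_0$ and $H$. Exponents, including $c>0$, are absolute unless indexed. Both may change from line to line.

### 3.2. Main Results

**Theorem 1.** *There are absolute constants $c,q>0$ with the following property. Let $0<\varepsilon\le\frac12$, $k\ge\varepsilon^{-q}$ and $L\ge\varepsilon$, and put $\zeta=(\log\frac1\varepsilon)^{-c}+\sqrt{\varepsilon L}$. In every room of Section 2.1, for all $|h|,|h'|\le H$,*

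$$\mathbb E\min\Big\{1,\ \Big|\pi A\,\Phi_k\Big(x+\frac hk,\,x+\frac{h'}k\Big)-\operatorname{sinc}|h-h'|\Big|\Big\}\le C\zeta. \tag{4}$$

Thus the normalized error is at most $\sqrt\zeta$ outside a fraction $C\sqrt\zeta$ of the placements. The case $h=h'$ is Sabine's formula for the steady-state level. No line of sight to the loudspeaker is required.

**Theorem 2.** *In every room of Section 2.1, let $\varepsilon\to0$ and $\log k/\log\frac1\varepsilon\to\infty$. The random field*

$$Z(h,\xi)=\sqrt{\pi A}\;G_{k+\varepsilon\sigma\xi}(x+h/k,\,s),\qquad h\in\mathbb R^3,\ \xi\in\mathbb R,$$

*converges in finite-dimensional distributions to the centered circular complex Gaussian field with covariance*

$$\frac{\operatorname{sinc}|h-h'|}{1-i(\xi-\xi')}. \tag{5}$$

This contains the Rayleigh amplitude law, the spatial correlation of [5] and the frequency correlation of [6].

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $N$ and all offsets $|h_i|\le H$,*

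$$\mathbb E\operatorname{dist}(\mathbf X,\hat{\mathbf X})\le Ck^{-2}\sqrt\zeta .$$

Here $k^{-2}$ is the scale of the squared distances. Hence an array of any fixed size in wavelengths is calibrated consistently as $\zeta\to0$, with no distance treated as missing.

## 4. RAY ANALYSIS

In this section $T$ is large and $r>0$ is a small free parameter. An error $C(r+r^{-C}(\log T)^{-c})$ becomes $C(\log T)^{-c'}$ when $r$ is a suitable negative power of $\log T$. We call this *optimizing $r$*. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm.

### 4.1. Unfolding

Glue two copies of $\Omega$ along their open faces. The result is a flat manifold $M$, whose geodesics project to specular rays. The geodesic flow $\phi_t$ on the unit tangent bundle $SM$ preserves $dx\,dv$, where $dv$ is the uniform probability on the sphere. Its generator is $X=v\cdot\nabla$, and $\nabla$ always denotes the spatial gradient in flat charts.

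A path is *$\delta$-clear* if it stays farther than $\delta$ from all edges of $\Omega$. We use three elementary facts.

**(U1)** The points of $SM$ whose trajectory over $[-T,T]$ is not $\delta$-clear have measure at most $C\delta T$. Indeed, such a trajectory is within $2\delta$ of an edge at one of $O(T/\delta)$ grid times, and that neighborhood has volume $O(\delta^2)$. In particular, $\phi_t$ is defined almost everywhere.

**(U2)** A path $\gamma$ from $s$ to $x$ unfolds to a segment from an image source $s_\gamma$ to $x$. Its length is $\ell_\gamma=|x-s_\gamma|$ and its arrival direction is $v_\gamma=(x-s_\gamma)/\ell_\gamma$. If $\gamma$ is $\delta$-clear, folding extends to a local isometry from the $\delta$-neighborhood of the segment into $M$. Moving the endpoints by at most $\delta'<\delta$ therefore gives a $(\delta-\delta')$-clear path.

**(U3)** Let $\gamma(s,u,t)$ be the path of length $t$ leaving $s$ in direction $u$. Polar coordinates give, for $f\ge0$,

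$$\int_\Omega\sum_{\gamma:s\to x}\frac{f(\gamma)}{4\pi\ell_\gamma^2}\,dx=\int_0^\infty\!\!\int f(\gamma(s,u,t))\,du\,dt .$$

The same holds with the endpoints exchanged.

### 4.2. An Energy Inequality

Write $f=\sum_nf_n$ for the decomposition into spherical harmonics of degree $n$ in $v$. Then $X=X_++X_-$, where $X_\pm$ changes the degree by $\pm1$. Define

$$(Df)_n=\frac n{n+1}\,(X_+f_{n-1}-X_-f_{n+1}).$$

In flat charts, $D$ and its formal adjoint $D^*$ are first-order operators in $x$ whose coefficients are constant bounded operators on $L^2(S^2)$.

**Lemma 1.** *If $f$ is real and compactly supported in $SM$, with $f,\nabla f\in L^2$, then*

$$\sum_{n\ge0}\frac{\|\nabla f_n\|^2}{(n+1)^2}\le C\langle Xf,Df\rangle. \tag{6}$$

*Proof.* Expanding by degree gives $\langle Xf,Df\rangle=\sum_nQ_n$, where

$$Q_n=\frac{n+1}{n+2}\|X_+f_n\|^2-\frac{n-1}{n}\|X_-f_n\|^2\quad(n\ge1),\qquad Q_0=\tfrac16\|\nabla f_0\|^2 .$$

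Let $\mathcal C=(v\times\nabla_v)\cdot\nabla$, which is defined in each chart up to sign. We claim that

$$\begin{aligned}(4n^2-1)\|X_-f_n\|^2&=n^2\|\nabla f_n\|^2-\|\mathcal Cf_n\|^2,\\ (4(n+1)^2-1)\|X_+f_n\|^2&=(n+1)^2\|\nabla f_n\|^2-\|\mathcal Cf_n\|^2 .\end{aligned}$$

In $\mathbb R^3$, consider $e^{ip\cdot x}Y_n^j(v)$ with polar axis $p$. The operator $\mathcal C$ multiplies it by $\pm j|p|$, and

$$\cos\theta\,Y_n^j=a_{n+1,j}Y_{n+1}^j+a_{n,j}Y_{n-1}^j,\qquad a_{n,j}^2=\frac{n^2-j^2}{4n^2-1}.$$

This proves the corresponding identities between the constant-coefficient operators $X_\pm^*X_\pm$, $\nabla^*\nabla$ and $\mathcal C^*\mathcal C$ in degree $n$. These identities are local, so they hold on $M$. Integration by parts and density give the claim.

For $n\ge1$, the quantity $Q_n$ is therefore affine in $\|\mathcal Cf_n\|^2$, which lies in $[0,n^2\|\nabla f_n\|^2]$. At the two endpoints, $Q_n/\|\nabla f_n\|^2$ equals

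$$\frac{4n^2+5n-1}{(n+2)(2n-1)(2n+1)(2n+3)}\qquad\text{and}\qquad\frac{n+1}{(n+2)(2n+3)} .$$

Both are at least a constant times $(n+1)^{-2}$. ∎

We apply this to smoothed time averages. For a real weight $W$, put

$$\mathcal A_W^Tf=\int W(t)\,f\circ\phi_{-tT}\,dt .$$

If $W$ is Lipschitz and compactly supported, then $X\mathcal A_W^T=T^{-1}\mathcal A^T_{W'}$.

Let $\rho_\delta$ be a standard radial mollifier of radius $\delta$. At points farther than $\delta$ from the edges, let $J_\delta$ be convolution with $\rho_\delta$ in the unfolded chart, with $v$ held parallel. Elsewhere set $J_\delta f=0$. Exchanging the ends of a short geodesic preserves measure. So, for functions supported at distance at least $3\delta$ from the edges, $J_\delta$ is symmetric and $\|\nabla^jJ_\delta f\|\le C_j\delta^{-j}\|f\|$. On such functions it also commutes with $X$.

Given $0<\eta\le1$, set $\delta=\eta/T$. Let $\mathcal G$ be the set of points whose trajectory over $[-T,T]$ is $3\delta$-clear. By (U1), its complement has measure at most $C\eta$. For Lipschitz $W$ supported in $[-1,1]$, define

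$$\mathcal S_W^{T,\eta}f=J_\delta\,\mathcal A_W^T(1_{\mathcal G}f).$$

The time average here vanishes within $3\delta$ of the edges. Hence $\mathcal S_W^{T,\eta}f$ is compactly supported, and

$$\|\nabla^j\mathcal S_W^{T,\eta}f\|+T\|\nabla^jX\mathcal S_W^{T,\eta}f\|\le C\|W'\|_1\,\delta^{-j}\|f\|,\qquad j=0,1,2. \tag{7}$$

### 4.3. Equidistribution in Position

**Lemma 2.** *Let $a$ be Lipschitz on $\overline\Omega$ with mean zero, lifted to $SM$. If the $L^1$ norm and total variation of $W$ are at most $2$, then*

$$\|\mathcal A_W^Ta\|\le C\|a\|_{\rm Lip}(\log T)^{-1/12}.$$

*Proof.* Assume $\|a\|_{\rm Lip}=1$ and put $g=(\mathcal A_W^T)^*\mathcal A_W^Ta$. We must bound $\langle a,g\rangle$. We have $|g|\le C$ and $|g\circ\phi_t-g|\le C|t|/T$.

Fix a smooth probability density $\psi$ supported in $[0,1]$. With $n=\lfloor\frac12\log_2T\rfloor$, put

$$f^j=\mathcal S_\psi^{2^j,\eta}g,\qquad f=\frac1n\sum_{j=1}^nf^j .$$

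The cutoff, the time average and the smoothing change the pairing with $a$ by $O(\eta)$, $O(T^{-1/2})$ and $O(\eta)$, respectively. Therefore

$$\langle a,g\rangle=\langle a,f\rangle+O(\eta+T^{-1/2}). \tag{8}$$

We estimate $\langle Xf,Df\rangle=n^{-2}\sum_{i,j}\langle Xf^i,Df^j\rangle$. By (7), a term with $i\ge j$ is at most $C\eta^{-1}2^{j-i}$. These terms sum to at most $Cn/\eta$.

For the other terms put $z^i=D^*Xf^i$. If $i\le l$, then (7) gives

$$|\langle z^i,z^l\rangle|=|\langle DD^*Xf^i,Xf^l\rangle|\le C\eta^{-2}2^{i-l}.$$

Thus $\|\sum_{i<j}z^i\|\le C\sqrt n/\eta$. Since $\|f^j\|\le C$, the terms with $i<j$ sum to at most $Cn^{3/2}/\eta$. Altogether, $\langle Xf,Df\rangle\le C\eta^{-1}n^{-1/2}$.

Poincaré's inequality on each copy of $\Omega$ and Lemma 1 now give

$$|\langle a,f\rangle|\le C\|\nabla f_0\|\le C\eta^{-1/2}n^{-1/4}.$$

Take $\eta=n^{-1/6}$ in (8). ∎

### 4.4. Echoes Between Two Points

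Lemma 2 concerns extended sources. To reach point sources, we use that the embedding $H^1\to L^2$ belongs to the Schatten class $\mathfrak S_4$ in dimension three.

**Lemma 3.** *Let $W:\mathbb R\to\mathbb R$ be supported in $[0,1]$, and let $Y:S^2\to\mathbb C$, both with Lipschitz norm at most one. Put*

$$K(x,s)=\frac1T\sum_{\gamma:s\to x}\frac{W(\ell_\gamma/T)\,Y(v_\gamma)}{4\pi\ell_\gamma^2}.$$

*Then $\big\|K-V^{-1}\int W\int Y\big\|_{L^1(\Omega\times\Omega)}\le C(\log T)^{-c}$.*

*Proof.* Let $\Lambda$ lift functions from $\Omega$ to $SM$. Let $Pf(x)=\int Y(v)f(x,v)\,dv$ on the first copy of $\Omega$. By (U3), $K$ is the kernel of $P\mathcal A_W^T\Lambda$, and the integral of $|K|$ in either variable is bounded. So it suffices, at cost $Cr$, to consider $x$ and $s$ farther than $r$ from $\partial\Omega$. Take $\eta=r$ and $\delta=r/T$, with $r\ge1/T$.

*Step 1: shifts of size $\delta$.* Let $|y|,|y'|\le\delta$. Pair a path $s\to x$ with its continuation $s+y'\to x+y$ from (U2) whenever both are $2\delta$-clear. This pairing is one-to-one and includes every $3\delta$-clear path on either side.

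By (U1) and (U3), the unpaired paths and those shorter than $2$ contribute at most $Cr$ in $L^1$. In each remaining pair, the two summands of $K$ differ by at most $C\delta/(T\ell^2)$, and both vanish if $\ell>T+1$. Hence the shift changes $K$ by at most $Cr$ in $L^1$. The same is then true of convolution with $\rho_\delta$ in both variables.

*Step 2: factorization.* Put $\psi_r(t)=r^{-1}\psi(t/r)$. Replacing $W$ by $W*\psi_r$ costs $Cr$ in $L^1$, by (U3), and gives the operator $P\mathcal A^T_W\mathcal A^T_{\psi_r}\Lambda$.

Inserting $1_{\mathcal G}$ between the two averages also costs $Cr$. To see this, dominate the kernel of the difference by the positive kernel built from $|Y|$, $|W|$ and $1_{\mathcal G^c}$. The integral of that kernel is at most $C|\mathcal G^c|$.

Finally, convolve with $\rho_\delta$ in both variables. By Step 1, away from the boundary $K$ is within $Cr$ in $L^1$ of the kernel of

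$$\tilde K=\mathcal B_1\mathcal B_2^*,\qquad \mathcal B_1=P\mathcal S_W^{T,r},\qquad \mathcal B_2=\Lambda^*\mathcal S^{T,r}_{\psi_r(-\cdot)} .$$

*Step 3: smoothing at a scale independent of $T$.* Since $Y\in H^1(S^2)$, the Cauchy–Schwarz inequality bounds $\|\nabla Pf\|^2$ by a constant times the left side of (6). The same holds for $\Lambda^*$. By (6) and (7), $\mathcal B_1$ and $\mathcal B_2$ therefore map $L^2(SM)$ into $H^1(\Omega)$, with norms at most $Cr^{-1/2}$ and $Cr^{-3/2}$.

Compose both with a bounded extension into $H^1$ of a fixed three-torus. On that torus the embedding $\iota:H^1\to L^2$ satisfies

$$\|\iota\|_{\mathfrak S_4}^4\le C\sum_{p\in\mathbb Z^3}\frac1{(1+|p|^2)^2}<\infty,\qquad \|\iota-\rho_u*\iota\|_{\mathfrak S_4}^4\le C\sum_{p\in\mathbb Z^3}\frac{\min(1,u|p|)^4}{(1+|p|^2)^2}\le Cu .$$

The $L^2$ norm of the kernel of a product is at most the product of the $\mathfrak S_4$ norms. So convolution with $\rho_u$ in both variables changes $\tilde K$ by at most $Cr^{-2}u^{1/4}$ in $L^2$. Take $u=r^{12}$. Away from the boundary, $K$ is then within $Cr$ in $L^1$ of its own convolution with $\rho_u$ in both variables.

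*Step 4.* Apply Lemma 2 to $a=\rho_u(\cdot-s)-1/V$. It shows that this convolution equals $V^{-1}\int W\int Y+O(u^{-C}(\log T)^{-1/12})$ pointwise. Optimize $r$. ∎

### 4.5. Absorption

From now on $T=1/\varepsilon$. A reflection on $F$ with incidence cosine $\mu$ multiplies the amplitude by

$$\frac{\mu-\varepsilon\beta_F}{\mu+\varepsilon\beta_F}. \tag{9}$$

The energy loss is about $4\varepsilon\beta_F/\mu$, while the rate of such reflections is proportional to $\mu$. The two factors cancel, so the directions need not mix for the decay rate to be uniform.

**Lemma 4.** *Let $R_t$ be the product of the factors (9) up to time $t$, along a ray with uniform initial point and direction. Then*

$$\mathbb E\big|R_t^2-e^{-\varepsilon\sigma_0t}\big|\le C(1+\varepsilon t)(\log T)^{-c}.$$

*Proof.* By invariance of the measure, reflections occur with mean density $(2V)^{-1}\mu\,d\mu\,dS\,dt$. Let $B_t$ be the sum of $4\beta_F/\mu$ over the reflections up to time $t$. Then $\mathbb EB_t=\sigma_0t$.

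The square of (9) differs from $e^{-4\varepsilon\beta_F/\mu}$ by at most $C\min(1,\varepsilon^2/\mu^2)$, and both lie in $[0,1]$. Hence

$$\mathbb E|R_t^2-e^{-\varepsilon B_t}|\le Ct\varepsilon^2\log T .$$

It remains to bound $\varepsilon\,\mathbb E|B_t-\sigma_0t|$. This is $O(T^{-1/2})$ if $t\le\sqrt T$, so assume $t>\sqrt T$.

Let $F_r$ be the part of $F$ farther than $r$ from all other faces. It omits an area $O(r)$. Let $b=2\beta_Fr^{-2}$ on the slab of thickness $r^2$ in $\Omega$ over $F_r$, and let $b=0$ elsewhere. The mean of $b$ lies in $[\sigma_0-Cr,\sigma_0]$.

Consider a reflection in $F_{2r}$ with $\mu>r$, at a time in $(r,t-r)$. The ray spends time $2r^2/\mu$ crossing the slab twice. This contributes exactly $4\beta_F/\mu$ to the integral $\int_0^tb$ along the ray, and different reflections use disjoint time intervals.

Let $B'_t$ be the sum of these contributions. Then $B_t'\le\min(B_t,\int_0^tb)$, and the reflection density gives $\mathbb EB'_t\ge(\sigma_0-Cr)t$. Therefore $\mathbb E|B_t-\int_0^tb|\le Crt$.

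Mollifying $b$ at scale $r^3$ changes it by $O(r)$ in $L^1$ and gives Lipschitz norm $O(r^{-5})$. Lemma 2 with an indicator weight yields

$$\mathbb E|B_t-\sigma_0t|\le Ct\big(r+r^{-5}(\log T)^{-1/12}\big).$$

Optimize $r$. ∎

For a path with reflection product $R_\gamma$, define its normalized delay and energy by

$$\tau_\gamma=\varepsilon\sigma\ell_\gamma,\qquad e_\gamma=\pi A\,\frac{R_\gamma^2e^{-2\varepsilon m\ell_\gamma}}{(4\pi\ell_\gamma)^2}=V\varepsilon\sigma\,\frac{R_\gamma^2e^{-2\varepsilon m\ell_\gamma}}{4\pi\ell_\gamma^2}.$$

**Proposition 1.** *For bounded Lipschitz functions $W$ on $[0,\infty)$ and $Y$ on $S^2$,*

$$\mathbb E\Big|\sum_\gamma e_\gamma W(\tau_\gamma)Y(v_\gamma)-\int_0^\infty We^{-\tau}d\tau\int Y\,dv\Big|\le C\|W\|_{\rm Lip}\|Y\|_{\rm Lip}(\log T)^{-c}. \tag{10}$$

*If $E_L$ is the supremum of the energy of the paths whose lengths lie in a closed interval of length $2L$, then*

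$$\mathbb EE_L\le C\big(\varepsilon L+(\log T)^{-c}\big). \tag{11}$$

*Proof.* Normalize both norms to one. By (U3), Lemma 4 and $m>0$, replacing $R_\gamma^2$ by $e^{-\varepsilon\sigma_0\ell_\gamma}$ costs $C(\log T)^{-c}$.

Multiply $W(\tau)e^{-\tau}$ by a piecewise linear cutoff supported in $[0,1/r]$ and equal to one on $[r,1/(2r)]$. This costs $Cr$. Apply Lemma 3 at the time scale $T/(\sigma r)$, where the weight has Lipschitz norm $O(r^{-3})$. Optimizing $r$ proves (10).

For (11), put $u=2\varepsilon\sigma L+r$. Choose $O(r^{-2})$ nonnegative trapezoidal functions of Lipschitz norm $O(1/r)$, each with integral $O(u)$ against $e^{-\tau}d\tau$. One of them is a ramp covering $[1/r,\infty)$. They can be chosen so that, on every interval of length $2\varepsilon\sigma L$, one of them equals one. Applying (10) to each gives $\mathbb EE_L\le Cu+Cr^{-3}(\log T)^{-c}$. Optimize $r$. ∎

## 5. WAVE ANALYSIS

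We call a quantity *polynomial* if it is bounded by a constant times an absolute power of $T$.

### 5.1. Validity of the Image Expansion

Set $\delta=T^{-20}$. Call a direction at $s$ $\delta$-clear if its ray of length $T^2$ is $\delta$-clear. Call $s$ *regular* if its distance to $\partial\Omega$ is at least $\varepsilon$ and the directions that are not $5\delta$-clear have measure at most $T^{-17}$. By (U1) and Markov's inequality, $s$ is regular with probability $1-O(\varepsilon)$.

Fix a regular $s$. Mollify the indicator of the $4\delta$-clear directions at angular scale $\delta/T^2$ to obtain $\chi$. By (U2), $\chi=1$ on the $5\delta$-clear directions, and $\chi$ vanishes outside the $3\delta$-clear ones. Let $\chi_1$ be a smooth cutoff equal to one on $[0,T^2-1]$ and zero beyond $T^2$. Writing $u_\gamma$ for the departure direction, define

$$U_\omega(x)=\sum_{\gamma:s\to x}\chi(u_\gamma)\chi_1(\ell_\gamma)R_\gamma\frac{e^{i\kappa\ell_\gamma}}{4\pi\ell_\gamma}. \tag{12}$$

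Distinct $2\delta$-clear paths to $x$ have image sources at least $\delta$ apart. Indeed, folding maps the $\delta$-ball about one image isometrically onto the $\delta$-ball about $s$. So (12) has polynomially many terms.

A clear path has polynomially many reflections, because consecutive ones are at least $\delta/C$ apart. Each factor (9) has polynomial derivatives in $\mu\ge0$ up to any fixed order. So $\chi R_\gamma$, as a function of direction, has polynomial derivatives up to order two.

**Lemma 5.** *For regular $s$ and all real $\omega$, $\|G_\omega\|_{L^2(\Omega)}\le CT^4$. If $q$ is large enough and $\omega\ge T^q/2$, then*

$$\|G_\omega-U_\omega\|_{L^2(\Omega)}\le CT^{-7}.$$

*Proof.* Suppose that $(\Delta+\kappa^2)p=f$ and $\partial_np-i\kappa\varepsilon\beta p=g$, where $g$ vanishes on the faces with $\beta_F=0$. Multiply by $\overline{\kappa p}$, integrate, and take imaginary parts:

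$$\varepsilon m\big(\|\nabla p\|^2+|\kappa|^2\|p\|^2\big)+\varepsilon|\kappa|^2\!\int_{\partial\Omega}\!\beta|p|^2\le|\kappa|\Big(\|f\|\|p\|+\int_{\partial\Omega}|g||p|\Big).$$

This coercivity gives unique solvability in $H^1$, and

$$\|p\|\le CT|\kappa|^{-1}\big(\|f\|+\|g\|_{L^2(\partial\Omega)}\big). \tag{13}$$

Let $\chi_0(\ell)$ be a cutoff at scale $\varepsilon$, equal to one for $\ell\le\varepsilon/4$ and zero for $\ell\ge\varepsilon/2$. Subtract $\chi_0e^{i\kappa\ell}/(4\pi\ell)$ from $G_\omega$, where $\ell=|x-s|$. The remainder has $g=0$ and $\|f\|\le C(T^{3/2}+|\kappa|T^{1/2})$. Since $|\kappa|\ge\varepsilon m$, the first assertion follows.

For the second, replace $\chi$ by $\chi+\chi_0(1-\chi)$ in the direct term of (12). This changes $U_\omega$ by $O(T^{-8})$ in $L^2$ and gives it the exact singularity at $s$. The resulting sum vanishes near the edges and, away from $s$, is smooth up to the faces.

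In polar coordinates about an image source,

$$(\Delta+\kappa^2)\Big(b(\ell,v)\frac{e^{i\kappa\ell}}\ell\Big)=\Big(\partial_\ell^2b+2i\kappa\,\partial_\ell b+\frac{\Delta_{S^2}b}{\ell^2}\Big)\frac{e^{i\kappa\ell}}\ell .$$

The terms without the factor $\kappa$ are polynomial. The term $\kappa\chi_0'(1-\chi)$ contributes $O(|\kappa|T^{-8})$ in $L^2$, by regularity of $s$. The terms with $\kappa\chi_1'$ carry the factor $e^{-mT}$ and obey the same bound.

On a face, the terms pair into an incident wave and its reflection. If $R$ is the last reflection factor, the part of the boundary residual proportional to $\kappa$ contains the factor

$$\mu(1-R)-\varepsilon\beta_F(1+R),$$

which vanishes by (9). The rest of the residual is polynomial. If $\beta_F=0$, the pair is even across the face and the residual is exactly zero.

Now (13) bounds the error by $C(T^{-7}+T^C/|\kappa|)$. ∎

### 5.2. Independence of the Phases

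**Lemma 6.** *Let $s_1,\dots,s_p$ lie in the ball of radius $B\ge1$ about the origin, with mutual distances at least $1/B$. Let $Q\subset\Omega$ be a cube at distance at least $1/B$ from them. Let $\Psi(x)=\sum_jn_j|x-s_j|$, with integers $|n_j|\le p$ not all zero. If $\|a\|_{\rm Lip}\le B$ on $Q$ and $k\ge1$, then*

$$\Big|\int_Qa\,e^{ik\Psi}dx\Big|\le C_pB^{C_p}k^{-c_p}.$$

*Proof.* We use two standard facts. A positive semialgebraic function of $y$ is bounded below by a power of $y$ for large $y$ [20]. The $r$-neighborhood of a real algebraic hypersurface of bounded degree has volume $O(r)$ in a fixed ball [21].

For large $y$, consider all configurations admissible with $B=y$, and all closed balls of radius $1/y$ in $\overline\Omega$ at distance at least $1/y$ from the $s_j$. Let $t(y)$ be the infimum, over these choices, of the maximum of $|\nabla\Psi|$ on the ball.

The function $\Psi$ is analytic on the connected set $\mathbb R^3\setminus\{s_j\}$, and it is singular at each $s_j$ with $n_j\neq0$. So it is constant on no ball, and compactness gives $t(y)>0$. The function $t$ is semialgebraic, so $t(y)\ge y^{-b}$ for large $y$. The exponent $b$ can be taken to depend only on $p$, by allowing all balls within distance $y$ of the origin.

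Take $y=k^{1/(8b)}$. We may assume that $y$ is large and $y\ge B$, since otherwise the assertion is trivial. The set $\{x\in Q:|\nabla\Psi|<k^{-1/8}\}$ contains no ball of radius $1/y$. It is semialgebraic of bounded complexity, so it lies within $1/y$ of a hypersurface of bounded degree. Its volume is thus at most $C_p/y$.

Divide $Q$ into cubes of side comparable to $k^{-3/4}$. If $Q$ is smaller than this, there is nothing to prove. On each small cube not contained in the above set, freeze $a$ and linearize $\Psi$ at a point where $|\nabla\Psi|\ge k^{-1/8}$. The pointwise error is $O(B^2k^{-1/2})$, and the linear exponential has mean $O(k^{-1/8})$. Summing over the cubes completes the proof. ∎

Fix a regular $s$. Cover all but a fraction $O(\varepsilon)$ of $\Omega$ by disjoint cubes of side $T^{-b}$, at distance at least $\varepsilon$ from $s$ and $\partial\Omega$. Here $b$ is a large absolute constant.

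By (U2), the terms of (12) on and near one cube have fixed, $\delta$-separated image sources $s_j$. For $|\omega|\le\sqrt k$ and $|h|\le H$, Taylor's formula gives

$$\sqrt{\pi A}\,U_{k+\omega}(x+h/k)=\sum_j\alpha_j(x)\,e^{ik\ell_j}\,e^{i(\omega\ell_j+v_j\cdot h)}+O(T^Ck^{-1/2}). \tag{14}$$

The $\alpha_j$ are real, with polynomial Lipschitz norms independent of $b$, and $\alpha_j^2=\chi^2\chi_1^2e_j$. By (U3), the omitted energy satisfies

$$0\le\int\Big(\sum_\gamma e_\gamma-\sum_j\alpha_j^2\Big)dx\le C\varepsilon. \tag{15}$$

### 5.3. Proof of Theorem 1

Discard irregular $s$ and uncovered $x$, at cost $O(\varepsilon)$. Since $w_0$ has bounded variation and $L\ge\varepsilon$, we have $\nu(|\omega|>\sqrt k)\le CTk^{-1/2}$. For $q$ large, the first bound in Lemma 5 makes these frequencies negligible in (2).

On the other frequencies, use the second bound in Lemma 5 and (14). Up to $O(\varepsilon)$ in $L^1(dx)$,

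$$\pi A\,\Phi_k(x+h/k,x+h'/k)=\sum_j\alpha_j^2e^{iv_j\cdot(h-h')}+\Xi(x),$$

where

$$\Xi=\sum_{j\ne l}\alpha_j\alpha_l\,e^{ik(\ell_j-\ell_l)}e^{i(v_j\cdot h-v_l\cdot h')}\,\varrho(\ell_j-\ell_l).$$

Here $\varrho(t)=\int e^{i\omega t}\nu(d\omega)$ is the autocorrelation of the window. It is bounded by one, vanishes for $|t|\ge L$, and has Lipschitz constant $O(T)$.

Apply (10) with $W=1$ and $Y(v)=e^{iv\cdot(h-h')}$, together with (15). The diagonal sum is then within $C(\log T)^{-c}$ of $\operatorname{sinc}|h-h'|$ in mean.

In $|\Xi|^2$, the phase $\ell_j-\ell_l-\ell_{j'}+\ell_{l'}$ cancels formally only when $(j,l)=(j',l')$. Lemma 6 with $p\le4$ applies to every other term. So on each cube, the mean of $|\Xi|^2$ is within $O(T^Ck^{-c})$ of the mean of

$$\mathcal D=\sum_{j\ne l}\alpha_j^2\alpha_l^2\,|\varrho(\ell_j-\ell_l)|^2\le E_L\sum_\gamma e_\gamma .$$

Choose $b$ so that $\mathcal D$ varies by $O(\varepsilon^2)$ on each cube. Then choose $q$ so that $T^Ck^{-c}\le\varepsilon^2$. On each cube, the mean of $|\Xi|$ is now at most the mean of $\sqrt{\mathcal D}$ plus $C\varepsilon$. Finally, the Cauchy–Schwarz inequality and Proposition 1 give

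$$\mathbb E\sqrt{\mathcal D}\le(\mathbb EE_L)^{1/2}\Big(\mathbb E\sum_\gamma e_\gamma\Big)^{1/2}\le C\big(\varepsilon L+(\log T)^{-c}\big)^{1/2}.$$

This proves (4). ∎

### 5.4. Proof of Theorem 2

Fix a finite linear combination $\sum_nc_nZ(h_n,\xi_n)$, and put

$$f(\tau,v)=\sum_nc_ne^{i(\xi_n\tau+v\cdot h_n)}.$$

By Lemma 5 and (14), the combination differs from

$$Z'=\sum_jz_j(x)e^{ik\ell_j(x)},\qquad z_j=\alpha_jf(\tau_j,v_j),$$

by a term tending to zero in probability. By (10), (15) and (11) with $L=0$, we also have, in probability,

$$\sum_j|z_j|^2\to\Sigma:=\int_0^\infty\!\!\int|f|^2e^{-\tau}dv\,d\tau,\qquad \max_j|z_j|\to0 .$$

For large $b$, both quantities vary by $o(1)$ on each cube. So, with probability tending to one, $s$ and the cube containing $x$ are such that both relations hold throughout the cube, with a uniform $o(1)$ error. Condition on such a source and cube.

Expand a fixed moment $\mathbb E\,Z'^{\,p}\overline{Z'}^{\,p'}$. By Lemma 6, the terms whose phases do not cancel formally sum to $O(T^{C_{p+p'}}k^{-c_{p+p'}})$. This tends to zero by the hypothesis on $k$.

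The other terms occur only if $p=p'$, when the two index lists agree as multisets. Lists with a repeated index contribute $O(\max_j|z_j|^2)$. The rest sum to $p!\,\Sigma^p+o(1)$.

These are the moments of a circular Gaussian variable of variance $\Sigma$, and they determine its law. The Cramér–Wold device gives joint convergence. The limiting covariance is

$$\int_0^\infty e^{i(\xi-\xi')\tau-\tau}d\tau\int e^{iv\cdot(h-h')}dv,$$

which is (5). ∎

### 5.5. Proof of Corollary 1

Let $d_{ij}=|x_i-x_j|$. Apply Theorem 1 at wavenumber $\lambda k$, with offsets $\lambda h_i$, to the cross-spectrum and both auto-spectra. Since $|\Gamma|\le1$, we obtain

$$\mathbb E\int_1^2\big|\Gamma_{\lambda k}(x_i,x_j)-\operatorname{sinc}(\lambda kd_{ij})\big|^2d\lambda\le C\zeta .$$

Consider the smooth curve $t\mapsto\operatorname{sinc}(\lambda\sqrt t)$ from $[0,4H^2]$ to $L^2([1,2],d\lambda)$. Each function on it is entire in $\lambda$, with $\lambda^2$-coefficient $-t/6$. So the curve is injective and its derivative never vanishes. By compactness it is bi-Lipschitz. The minimizing property in (3) then gives

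$$\mathbb E\,|\hat d_{ij}^2-d_{ij}^2|^2\le Ck^{-4}\zeta .$$

Let $\mathbf M$ and $\hat{\mathbf M}$ be the true and estimated squared distance matrices. MDS returns a nearest positive semidefinite matrix of rank at most three to $-\frac12\mathbf J\hat{\mathbf M}\mathbf J$. The true centered Gram matrix is one of the candidates. Hence $\operatorname{dist}(\mathbf X,\hat{\mathbf X})\le\|\hat{\mathbf M}-\mathbf M\|_F/N$, and taking expectations proves the claim. ∎

## 6. CONCLUSIONS

We derived the sinc coherence, Sabine's level and the Gaussian transfer function from the wave equation, for one point loudspeaker in any Lipschitz polyhedral room with weakly absorbing, locally reacting walls and nonzero air loss. The results hold at high frequency, for typical placements of an array spanning boundedly many wavelengths. In this regime, and with frames short compared with the reverberation time, they justify the distance estimates on which diffuse noise calibration is built.

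The guarantees are asymptotic. The exponent $q$ is large and was not computed, and the rate is logarithmic, so the bounds do not predict a numerical range such as the 73 cm reported in [1]. Finite recordings, sensor noise, curved walls and arrays mounted on a surface are not covered.

## References

[1] M. J. Taghizadeh, A. Asaei, P. N. Garner, and H. Bourlard, "Ad-hoc microphone array calibration from partial distance measurements," in *HSCMA*, 2014.

[2] I. McCowan, M. Lincoln, and I. Himawan, "Microphone array shape calibration in diffuse noise fields," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 16, 2008.

[3] M. J. Taghizadeh, P. N. Garner, and H. Bourlard, "Enhanced diffuse field model for ad hoc microphone array calibration," *Signal Processing*, vol. 101, 2014.

[4] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, and A. Asaei, "Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees," arXiv:1409.0203.

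[5] R. K. Cook, R. V. Waterhouse, R. D. Berendt, S. Edelman, and M. C. Thompson, "Measurement of correlation coefficients in reverberant sound fields," *J. Acoust. Soc. Am.*, vol. 27, 1955.

[6] M. R. Schroeder, "Frequency-correlation functions of frequency responses in rooms," *J. Acoust. Soc. Am.*, vol. 34, 1962.

[7] F. Jacobsen and T. Roisin, "The coherence of reverberant sound fields," *J. Acoust. Soc. Am.*, vol. 108, 2000.

[8] W. B. Joyce, "Sabine's reverberation time and ergodic auditoriums," *J. Acoust. Soc. Am.*, vol. 58, 1975.

[9] M. V. Berry, "Regular and irregular semiclassical wavefunctions," *J. Phys. A*, vol. 10, 1977.

[10] C. Bardos, J. Garnier, and G. Papanicolaou, "Identification of Green's functions singularities by cross correlation of noisy signals," *Inverse Problems*, vol. 24, 2008.

[11] R. Badeau, "Statistical wave field theory," *J. Acoust. Soc. Am.*, vol. 156, 2024; and "Statistical wave field theory: Special polyhedra," *ibid.*, vol. 157, 2025.

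[12] S. Kerckhoff, H. Masur, and J. Smillie, "Ergodicity of billiard flows and quadratic differentials," *Ann. of Math.*, vol. 124, 1986.

[13] OpenAI, "Ergodicity of triangular billiards with an irrational angle," preprint, github.com/openai/math, 2026.

[14] G. Forni and N. Moll, "Cohomological equation for geodesic flows on flat surfaces," arXiv:2510.18128.

[15] E. Gutkin and M. Rams, "Growth rates for geometric complexities and counting functions in polygonal billiards," arXiv:0704.1975.

[16] G. P. Paternain, M. Salo, and G. Uhlmann, "Invariant distributions, Beurling transforms and tensor tomography in higher dimensions," *Math. Ann.*, vol. 363, 2015.

[17] J. Bourgain, "On toral eigenfunctions and the random wave model," *Israel J. Math.*, vol. 201, 2014.

[18] M. Ingremeau and A. Rivera, "How Lagrangian states evolve into random waves," *J. Éc. polytech. Math.*, vol. 9, 2022.

[19] J. Borish, "Extension of the image model to arbitrary polyhedra," *J. Acoust. Soc. Am.*, vol. 75, 1984.

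[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998, Section 2.6.

[21] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.
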